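\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LGLB}{\mathsf{LGLB}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Exch}{\mathsf{Exchange}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\title{\textbf{Simultaneous $15/19$-APS, EFL and Near-Exact MXS\\ in Polynomial Time for Additive Valuations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to $n$ equally entitled agents with nonnegative additive valuations. Akrami, Ashuri and Mehlhorn compute a complete allocation that is envy-free up to one less-preferred good (EFL) and gives every agent a $1-\varepsilon$ fraction of her minimum EFX share (MXS) and a $\frac{2n}{3n-1}$ fraction of her AnyPrice share (APS). They ask whether EFL is compatible with a larger fraction of APS, or even of the maximin share (MMS).

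We obtain the APS factor $\frac{15}{19}>0.789$ and keep the other guarantees. The running time is polynomial in the input length and $1/\varepsilon$. The new factor exceeds $\frac{2n}{3n-1}$ for every $n\ge3$. It also exceeds the factor $\frac79$ that Huang and Zhou obtain for MMS alone.

For integer valuations, we combine EFL and $\frac{15}{19}$-APS with exact MXS in pseudopolynomial time. We also combine them with the exact residual maximin share, in time that is pseudopolynomial for fixed $n$.

The main new step lets waiting agents rearrange a lone divider's proposal whenever this reduces the total number of proposed goods.
\end{abstract}

\section{Introduction}

A set $M$ of $m$ indivisible goods is to be divided among a set $N$ of $n$ agents with equal entitlements. Agent $i$ has a nonnegative additive valuation $v_i$. An allocation $\langle A_1,\ldots,A_n\rangle$ consists of disjoint bundles, and it is \emph{complete} if they cover $M$. We want one complete allocation that is fair in two senses. Each agent should compare well with the other agents, and she should reach a benchmark that depends only on her own valuation.

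\paragraph{Envy-based fairness.}
Agent $i$ \emph{EFL-envies} a bundle $B$ if $|B|\ge2$ and no good $g\in B$ satisfies both $v_i(g)\le v_i(A_i)$ and $v_i(B\setminus\{g\})\le v_i(A_i)$. An allocation is \emph{EFL} if nobody EFL-envies the bundle of another agent~\cite{BBKN18}. This implies envy-freeness up to one good (EF1).

\paragraph{Share-based fairness.}
We use four benchmarks.

\begin{definition}[Shares of agent $i$]\leavevmode
\begin{itemize}
\item The \emph{maximin share} (MMS) $\mu_i$ is the largest $t$ such that $M$ splits into $n$ bundles of value at least $t$.
\item The \emph{AnyPrice share} (APS) $\tau_i$ is the minimum, over nonnegative prices of total one, of the largest value of a bundle of price at most $1/n$~\cite{BEF21}.
\item An \emph{MXS witness} is an $n$-partition of $M$ with a distinguished part $B$ such that $v_i(B)\ge v_i(B'\setminus\{g\})$ for all parts $B'$ and all $g\in B'$. Its value is $v_i(B)$. The \emph{minimum EFX share} (MXS) $\xi_i$ is the least value of a witness~\cite{CGRSV23}.
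\item The \emph{residual maximin share} (RMMS) $\rho_i$ is the largest $t$ such that, after the removal of any $k<n$ disjoint bundles of value below $t$, the rest splits into $n-k$ bundles of value at least $t$~\cite{F25}.
\end{itemize}
\end{definition}

These satisfy $\xi_i\le\rho_i\le\mu_i\le\tau_i$~\cite{F25,BEF21}. In particular, every APS factor is also an MMS factor.

\paragraph{Combining the two.}
Ashuri and Gkatzelis~\cite{AG25} proved that MXS is compatible with EFL. Akrami and Rathi~\cite{AR25} combined $\frac23$-MMS with EF1, and Feige~\cite{F25} combined RMMS with EFL. The closest work to ours is that of Akrami, Ashuri and Mehlhorn~\cite{AAM26}. Their main algorithm achieves EFL, $(1-\varepsilon)$-MXS and $\frac{2n}{3n-1}$-APS in time polynomial in the input length and $1/\varepsilon$. They leave open whether any larger MMS or APS factor can accompany EFL.

Their APS guarantee comes from a threshold that is at most RMMS. That route cannot give a constant above $\frac23$, because the worst-case ratio of RMMS to MMS tends to $\frac23$~\cite{Q26}.

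\subsection{Main results}

Let $\ell$ be the encoding length of the input. For integer valuations, let $U=\max_i v_i(M)$.

\begin{theorem}[Polynomial time with near-exact MXS]\label{thm:main}
For nonnegative rational additive valuations and rational $0<\varepsilon<1$, a complete EFL allocation with
\[
v_i(A_i)\ge\tfrac{15}{19}\,\tau_i\qquad\text{and}\qquad v_i(A_i)\ge(1-\varepsilon)\,\xi_i\qquad(i\in N)
\]
can be computed in time $\poly(n,m,\ell,1/\varepsilon)$. The algorithm also outputs, for each agent $i$, an MXS witness whose value $b_i$ satisfies $v_i(A_i)\ge(1-\varepsilon)b_i$.
\end{theorem}

\begin{theorem}[Exact MXS]\label{thm:mxs}
For nonnegative integer additive valuations, a complete EFL allocation with $v_i(A_i)\ge\max\{\frac{15}{19}\tau_i,\xi_i\}$ for all $i$ can be computed in time $(U+1)\poly(n,m,\ell)$.
\end{theorem}

\begin{theorem}[Exact RMMS]\label{thm:rmms}
For nonnegative integer additive valuations, a complete EFL allocation with $v_i(A_i)\ge\max\{\frac{15}{19}\tau_i,\rho_i\}$ for all $i$ exists, and can be computed in time $(U+1)^n\poly(n,m,\ell)$.
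\end{theorem}

Table~\ref{tab:results} compares these theorems with~\cite{AAM26}. The factor improves for every $n\ge3$. For $n\le2$, the factor $\frac{2n}{3n-1}$ remains the larger one.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llcc@{}}
\toprule
Other guarantees & Running time & APS factor in~\cite{AAM26} & Here\\
\midrule
EFL, $(1-\varepsilon)$-MXS & polynomial in the input and $1/\varepsilon$ & $2n/(3n-1)$ & $15/19$\\
EFL, MXS & pseudopolynomial & $2n/(3n-1)$ & $15/19$\\
EFL, RMMS & pseudopolynomial for fixed $n$ & $2n/(3n-1)$ & $15/19$\\
\bottomrule
\end{tabular}
\caption{Guarantees that hold in one complete allocation.}\label{tab:results}
\end{table}

\subsection{Technical overview}

In a lone-divider round, one waiting agent proposes as many bundles as there are waiting agents. Some of these bundles are then allocated, in such a way that every agent who keeps waiting rejects them. Above RMMS, rejection does not protect her enough.

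For example, let $n=14$, and let an agent have $14$ goods of value $14$ and $70$ goods of value $1$. Her APS is $19$. At threshold $15$, five rejected bundles can absorb all the unit goods. Nine agents then remain, but she can form only seven bundles.

\paragraph{Exchanges.}
The harmful bundles in this example contain many goods. Suppose the proposal includes one of them. Then one of the valuable goods is unused, or two of them share a proposed bundle. In both cases the agent can form bundles of value $14+1$ and obtain a proposal with equally many bundles and fewer goods. We let every waiting agent make such \emph{exchanges}. The number of proposed goods is the same quantity for all agents, so the exchanges stop quickly.

\paragraph{A certificate that survives.}
We describe what an agent needs by inequalities on weighted sums of the goods. They hold initially at $\frac{15}{19}$ of her APS, and they imply that she can divide. Most of them survive the removal of any rejected bundle. For the remaining ones, we show that a removal which violates an inequality reveals an exchange.

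Exchanges preserve the rejection invariant. We can therefore retain the EFL repairs and the MXS witnesses of~\cite{AAM26}.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the results we import. Section~\ref{sec:cert} defines the certificate and its splitter. Section~\ref{sec:exch} shows that the certificate is preserved when no exchange is found. Section~\ref{sec:engine} gives the allocation procedure, and Section~\ref{sec:algs} proves the three theorems.

\subsection{Further related work}

\emph{Shares alone.} Babaioff, Ezra and Feige~\cite{BEF21} obtained $\frac{2n}{3n-1}$-APS. For MMS and arbitrary $n$, Huang and Zhou~\cite{HZ26} obtained $\frac79$. Feige and Grinberg~\cite{FG26} study MMS approximations for large $n$.

\emph{Other simultaneous guarantees.} EF1 is compatible with $\frac23$ of the groupwise maximin share~\cite{AKS26} and with an ordinal relaxation of MMS~\cite{HP26}. The latter work meets an obstruction like the example above and handles it by reserving one good per agent.

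\emph{Techniques.} Our weights are covering analogues of dual feasible functions~\cite{FS01}. The splitter uses reductions and bag filling, as is customary for MMS~\cite{GT21}. A preference for bundles with few goods appears in the greedy algorithm of Li and Vetta~\cite{LV21}. The lone divider with minimal bundles is due to~\cite{AR25}, and its polynomial implementation with restarts is due to~\cite{AAM26}.

\section{Preliminaries}\label{sec:prelim}

Write $x_+=\max\{x,0\}$. In a partial allocation, some agents are \emph{assigned} and hold bundles. The other agents are \emph{waiting}, and the unallocated goods are \emph{free}. The routine $\LGLB$ partitions a set of goods by taking them in nonincreasing order of value and adding each to a currently least valuable bundle.

\begin{lemma}[\cite{BEF21}]\label{lem:aps}
If $0<\tau\le\tau_i$, there are bundles $B_j$ with $v_i(B_j)\ge\tau$ and coefficients $\gamma_j\ge0$ such that $\sum_j\gamma_j=n$ and $\sum_{j:g\in B_j}\gamma_j\le1$ for every good $g$.
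\end{lemma}

\begin{lemma}[{\cite[Sections 3 and 4]{AAM26}}]\label{lem:import}
Each of the following can be done in polynomial time.
\begin{enumerate}[label=(\alph*)]
\item \emph{Repair.} Given a bundle $B$ that an assigned agent EFL-envies, find an assigned agent $a$ and a set $S\subsetneq B$ such that $v_a(S)>v_a(A_a)$ and no assigned agent EFL-envies $S$. As long as no assigned agent loses value, only $O(nm^4)$ replacements $A_a\gets S$ by outputs of this routine can occur.
\item \emph{Matching.} Given a bipartite graph on $q\ge1$ agents and $q$ bundles with no isolated bundle, find a nonempty matching in which no unmatched agent is adjacent to a matched bundle.
\item \emph{Completion.} Turn a partial EFL allocation in which all agents are assigned into a complete EFL allocation, without lowering anybody's value.
\item \emph{Witness.} Given $0\le k<n$ disjoint bundles $D_1,\ldots,D_k$, find an MXS witness of value $\max\{\lambda,v_i(D_1),\ldots,v_i(D_k)\}$. Here $\lambda$ is the least value in agent $i$'s $\LGLB$ partition of the other goods into $n-k$ bundles.
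\end{enumerate}
\end{lemma}

\section{An APS certificate from weighted tests}\label{sec:cert}

In this section and the next we fix one valuation $v$ and one positive threshold, and we rescale $v$ so that the threshold is $15$. A bundle is \emph{accepted} if its value is at least $15$, and \emph{rejected} otherwise. Its \emph{deficit} is $15$ minus its value. A good is \emph{small} if its value is at most $4$, and \emph{large} otherwise.

\subsection{Scales}

\begin{definition}[Scale]
Let $\Pi\subseteq[4,15]$ be a finite union of intervals that is symmetric about $9.5$. With $|\cdot|$ denoting length, put
\[
\delta(x)=|\Pi\cap[0,x]|,\qquad H=19-|\Pi|,\qquad
h(x)=\begin{cases}x-\delta(x),&x<15,\\ H,&x\ge15.\end{cases}
\]
We call $h$ a \emph{scale} of \emph{height} $H$ if $\sum_j\delta(x_j)\le|\Pi|$ for all nonnegative numbers $x_j$ with sum $19$. It is \emph{light} if $H\ge15$. The \emph{weight} of a bundle is $h(B)=\sum_{g\in B}h(v(g))$. Other functions of value are extended to bundles in the same way.
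\end{definition}

A scale is nondecreasing and equals the identity on $[0,4]$. Numbers with sum at least $19$ have total weight at least $H$, as one sees by decreasing them until their sum is $19$. By symmetry,
\begin{equation}\label{eq:sym}
h(x)=H-h(19-x)\le H-4\qquad(4<x<15).
\end{equation}

\begin{lemma}\label{lem:scales}
The following are scales. Each is specified by the lower half of $\Pi$.
\begin{center}\small\normalfont
\begin{tabular}{@{}llll@{}}
\toprule
Name & $\Pi\cap[4,9.5]$ & Parameters & Height\\
\midrule
$V$ & $\varnothing$ & & $19$\\
$P_y$ & $[y,9.5]$ & $4\le y\le9.5$ & $2y$\\
$E_{y,z}$ & $[y,z]$ & $4\le y\le z\le7.5$,\ \ $y+2z\ge19$ & $19-2(z-y)$\\
$T$ & $[4,7.5]$ & & $12$\\
$K$ & $[4,6]\cup[8.5,9.5]$ & & $13$\\
$L_{y,z}$ & $[y,z]\cup[z+7.5-y,9.5]$ & $4=y\le z\le\frac{16}3$\ or\ $5.5\le y\le z\le7.5$ & $15$\\
$R_z$ & $[4,z]\cup[z+4,9.5]$ & $4\le z\le5$ & $16$\\
$Q_z$ & $[19-3z,z]\cup[19-2z,9.5]$ & $4.75\le z\le5$ & $4(19-3z)$\\
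$\Lambda_z$ & $[4,z]\cup[11.5-z,7.5]$ & $4\le z\le5$ & $35-4z$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
Up to single points, every row except the last has the form $[d,z]\cup[z+\omega,9.5]$, where
\[
0\le\omega\le d,\qquad 2\omega\le d+(19-3z)_+,\qquad|\Pi|=19-2d-2\omega.
\]
Take numbers with sum $19$. Only those above $d$ contribute to $\sum\delta$, and each of these satisfies $\delta(x)\le x-d$. If there are at most two, use $\delta(x)+\delta(19-x)=|\Pi|$. If there are at least four, the sum is at most $19-4d\le|\Pi|$. Suppose there are three. If one exceeds $z+\omega$, the sum is at most $19-3d-\omega\le|\Pi|$. Otherwise it is at most
\[
\min\{19-3d,\ 3(z-d)\}=19-3d-(19-3z)_+\le|\Pi|.
\]

For $\Lambda_z$ put $c=z-4$, so that $|\Pi|=4c$. By symmetry we may assume that three or four numbers exceed $4$, and then each is below $11$. Call $x$ long if $x>7.5-c$. A long number has $\delta(x)\le\min\{2c,\,x-7.5+2c\}$, and any other has $\delta(x)\le c$. This settles the case without long numbers, and the case of three numbers of which one is long. Three numbers of which at least two are long give at most $19-2(7.5-2c)-4=4c$. Four numbers that include a long one give at most $19-(7.5-2c)-12<4c$.
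\end{proof}

\subsection{Computing a certified threshold}

For a set of goods $X$, an integer $k\ge0$ and a scale $h$, put $\Delta_h(X,k)=h(X)-kH$.

\begin{definition}[Certified pair]\label{def:cert}
The pair $(X,k)$ is \emph{certified} if it passes the tests
\begin{gather*}
\Delta_h\ge0\quad\text{for every light scale }h,\qquad \Delta_T\ge-1,\qquad\Delta_K\ge-1,\\
\Delta_{P_4}\ge-2.5,\qquad \Delta_{P_y}\ge y-7.5\quad(5.5\le y<7.5).
\end{gather*}
\end{definition}

No algorithm has to evaluate these tests. They serve only in the analysis.

\begin{lemma}[The APS floor]\label{lem:floor}
For each agent $i$ one can compute in polynomial time a number $f_i\ge\frac{15}{19}\tau_i$ such that either $f_i=0$, or $(M,n)$ is certified for $v_i$ at threshold $f_i$.
\end{lemma}

\begin{proof}
Clear denominators, so that $v_i$, and hence $\tau_i$, is integral. Given an integer $\tau>0$, let $v=19v_i/\tau$. Introduce a variable $x_A\ge0$ for every set $A$ of at most five large goods, including the empty set, and consider the system
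\[
\sum_Ax_A=n,\qquad\sum_{A\ni g}x_A\le1\quad(g\text{ large}),\qquad
\sum_Ax_A\,(19-v(A))_+\le\sum_{g\text{ small}}v(g).
\]
It has polynomial size. It is feasible if $\tau\le\tau_i$: replace each bundle of Lemma~\ref{lem:aps} by its large goods, keeping only five if there are more. It is infeasible if $\tau>v_i(M)$, because it implies $v(M)\ge19n$.

Suppose the system is feasible, and let $h$ be any scale. Splitting $(19-v(A))_+$ into numbers that are at most $4$ gives $h(A)+(19-v(A))_+\ge H$. Summing with coefficients $x_A$ gives $h(M)\ge nH$. Thus $(M,n)$ is certified.

Regard $\tau=0$ as feasible. Bisection between a feasible and an infeasible integer finds a feasible $\tau$ for which $\tau+1$ is infeasible. Then $\tau\ge\tau_i$, and we set $f_i=\frac{15}{19}\tau$.
\end{proof}

\subsection{Every certified pair has a splitter}

\begin{theorem}\label{thm:split}
There is a polynomial-time procedure $\Split$ that, given a certified pair $(F,q)$, finds $q$ disjoint accepted bundles in $F$.
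\end{theorem}

The proof uses two simple operations.

\paragraph{Filling.}
Suppose that all goods have value below $15$ and that the large goods have been placed in bags. Treat the rejected bags one at a time. Add small goods in nonincreasing order until the current bag is accepted. A bag with deficit $f$ receives either one small good or value below $2f$, and it ends with value below $19$. If the small goods run out, the current bag is the \emph{failed bag}. It has received less than $f$.

Call a bag \emph{balanced} for $h$ if it is accepted and weighs at most $H$, or if it has value at most $19$ and $\delta(\text{bag})\ge|\Pi|$. After filling, a balanced bag weighs at most $H$, and less than $H-4$ if it fails. So a failure in which all bags are balanced gives $\Delta_h<-4$, which violates every test.

\paragraph{Dealing triples.}
Given large goods $g_1,\ldots,g_{3p}$ in nonincreasing order, form the triples $\{g_j,g_{p+j},g_{2p+j}\}$. The last triple is the least valuable. If it is rejected, then, with $z=v(g_{3p})$,
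\begin{equation}\label{eq:deal}
z<5,\quad\text{and the two lesser goods of every triple have total value below }15-z.
\end{equation}
The \emph{standard arrangement} of $3k+e$ large goods, where $0\le e<k$, puts the $4e$ least valuable goods into quadruples and deals the others into triples. Quadruples are always accepted.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The procedure stops as soon as it has enough accepted bundles. We assume that this never happens and derive a violated test.

First remove accepted bundles of the following kinds for as long as possible, decreasing $q$ each time:
\begin{itemize}
\item a single good;
\item two goods, each of value below $15$, with total value in $[15,19]$;
\item a good with value in $[13.5,15)$, filled with small goods.
\end{itemize}
By~\eqref{eq:sym}, each such bundle weighs at most $H$ in every scale. Hence $(F,q)$ remains certified. Afterwards, every pair of goods has value below $15$ or above $19$. Let $x_0<15$ be the largest value of a good.

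We need some terminology for a set of large goods whose top value $x$ lies in $(9,11)$. Call the top good, and each good of value above $19-x$, \emph{major}. Major goods are worth more than $8$. The other goods are \emph{minor}, and are worth less than $15-x<6$. Count a major good as two \emph{units} and a minor good as one. Any four units are accepted. In the scale
\[
R:=R_{\min\{5,\,15-x\}},
\]
every good of the set weighs at most $4$ per unit, except that a minor good of value above $5$ has an excess below $1$. Such a good exists only if $x<10$.

\medskip\noindent\textbf{Case 1: $x_0\ge13.5$.}
The small goods have total value below $1.5$, since the third reduction does not apply. Repeatedly bundle the most and the least valuable remaining large goods, as long as this pair is accepted. Let $G$ be the set of large goods left, and let $k\ge1$ be the number of bundles still needed. If $|G|\le1$, then $P_4(F)<8(q-1)+4+1.5=8q-2.5$, a contradiction.

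Otherwise, let $x$ and $u$ be the largest and smallest values in $G$, so that $x+u<15$. By~\eqref{eq:sym}, each pair just formed weighs at most $H$ in every scale with $[4,u]\subseteq\Pi$.

\emph{Subcase 1a: $x>9$ and $u\ge5$.} Form pairs of major goods and triples of minor goods. If one major and two minor goods remain, bundle them too. Since $x<10$, major goods have $K$-weight at most $6.5$, and minor goods have $K$-weight $4$. Without the mixed bundle, the leftover large goods weigh at most $10.5$. With it, one bundle weighs at most $14.5$ and no large good is left. In both cases $K(F)<13(q-1)+10.5+1.5=13q-1$.

\emph{Subcase 1b: $x>9$ and $u<5$.} Form triples of minor goods of value above $5$ until at most two such goods remain. Group the rest into bundles of four units, leaving at most three units. Then $R(F)<16(q-1)+12+2+1.5<16q$.

\emph{Subcase 1c: $x\le9$.} All pairs in $G$ are rejected. So at most one good of $G$ exceeds $7.5$, and it does so by at most $1.5$. This excess and the small goods together weigh less than $3$, and we account for them separately. If $|G|<3k$, then $T(F)<12q-4+3$. If $|G|\ge4k$, quadruples suffice. Otherwise use the standard arrangement, and let $z$ be as in~\eqref{eq:deal}. Note that $u\le z$.

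If $z\le4.75$, use $\Lambda_z$, whose height is $H=35-4z\ge16$. A quadruple weighs $16$. A triple weighs at most $12+(11.5-2z)+(15-3z)\le H$. The last triple weighs less than $12+(15-3z)\le H-3$.

If $z>4.75$, use $R_5$, which equals $\max\{4,a-1\}$ at each $a\in(4,9]$. A quadruple weighs $16$, a triple weighs at most $6.5+8.5$, and the last triple weighs less than $12.5$. In both cases a light test is violated.

\medskip\noindent\textbf{Case 2: $9<x_0<11$.}
Apply the terminology above to all large goods. Set aside triples of minor goods of value above $5$ until at most two such goods remain. These triples weigh at most the height in $V$ and in $R$. The same holds in $P_y$ for $y\ge19-x_0$, since their value is below $3(15-x_0)\le2(19-x_0)$. Let $k$ bundles still be needed, and let there be $b$ major goods. If there are at least $4k$ units, we are done. Otherwise form $k$ bags as follows, and fill them.

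Suppose $b\ge k$. Put the $2k-b$ most valuable major goods into separate bags, and pair the other major goods. Spread the minor goods evenly over the former bags. Let $x$ be the least value of an unpaired major good. If no bag gets two minor goods, all bags are balanced for $P_{\min\{9.5,\,19-x\}}$. Otherwise every bag has three or four units.

Suppose $b<k$. Put the major goods into separate bags, and add minor goods up to three units per bag. If all minor goods fit, all bags are balanced for $V$. Otherwise some bags get a fourth unit. Choose the bags without a major good first, and build these quadruples from the least valuable minor goods. If some bag of three minor goods has value below $13$, then only quadruples have four units, and their values are below $4\cdot\frac{13}3<19$. Again all bags are balanced for $V$.

In the remaining situations, every bag has three or four units. Each bag has deficit at most $2$, unless it contains a major good of value below $9$. There is at most one such good, it exists only if $x_0>10$, and its bag has deficit below $3$. So after filling, every bag has $R$-weight at most $16$ and the failed bag has $R$-weight below $14$, up to a total error below $2$. The error comes either from the exceptional bag or from at most two minor goods above $5$, and these cannot both occur. Thus $R(F)<16q$.

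\medskip\noindent\textbf{Case 3: $x_0\le9$ or $11\le x_0<13.5$.}
Call a large good \emph{high} if $x_0\ge11$ and it forms an accepted pair with every other large good. Call the other large goods \emph{low}. If $x_0\ge11$, the top good is high and all large goods exceed $19-x_0>5.5$. In either range of $x_0$, low goods are therefore worth less than $9.5$, and any two of them are rejected. Let there be $b$ high and $p$ low goods, and put $e=p-2(q-b)$. In each subcase we form bags and fill them.

\emph{Subcase 3a: $b\ge q$.} If $b+p\ge2q$, pairs suffice. Otherwise put the $2q-b-p$ most valuable goods into separate bags, and let $x$ be the least of their values. Pair the other large goods so that each pair contains a high good. All bags are balanced for $P_y$ with $y=\min\{9.5,19-x\}>5.5$.

\emph{Subcase 3b: $b<q$ and $e\le0$.} Give each bag one high good or at most two low goods. All bags are balanced for $V$.

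\emph{Subcase 3c: $b<q$ and $e\ge q$.} If $b>0$, give each high good one low good and form $q-b$ triples of low goods. All these bundles are accepted. If $b=0$, we may assume $3q\le p<4q$ and use the standard arrangement. By~\eqref{eq:deal}, all triples have value below $19$, except possibly one with value below $20$. Up to an error below $1$, all bags are thus balanced for $V$ if $z\le4.75$, and for $Q_z$ otherwise.

\emph{Subcase 3d: $b<q$ and $0<e<q$.} Let $a_1\le\cdots\le a_b$ be the high values, and put $a_0=0$. For $(e-q+b)_+\le j\le\min\{b,e\}$, define arrangement $j$ as follows. The $j$ least valuable high goods and the $3e-2j$ least valuable low goods are \emph{closed}. They form $j$ high--low pairs and $e-j$ dealt triples. The remaining large goods are \emph{open}. Open high goods stand alone, and open low goods form $q-b-e+j$ pairs.

Start with the least $j$. Increase it, within its range, as long as
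\begin{equation}\label{eq:rule}
a_{j+1}<\tfrac{38}3,\quad\text{or}\quad a_{j+1}<13\text{ and two closed low goods have value at least }6.5.
\end{equation}
Use the resulting arrangement. If a triple is rejected, then $b=0$ and an open pair exists, so closed goods are worth less than $7.5$. By~\eqref{eq:deal}, all bags are then balanced for $V$. Assume therefore that all closed bags are accepted.

Let $u$ be the second largest closed low value if $j<e$, and the largest one if $j=e$. Put $z=\max\{\frac{19}3,\frac{a_j}2,u\}$. Note that $z>7$ forces $z=u$. If $z>\frac{19}3$, every open low good is worth at least $z$. This is clear when $z=u$. When $z=a_j/2$, either $j$ was never increased and no low good is open, or the last increase used the second condition in~\eqref{eq:rule}. There are three possibilities.

\begin{enumerate}[label=(\roman*)]
\item \emph{$z\le7$, and all open high goods are worth at least $\frac{38}3$.} Put $d=19-2z\in[5,\frac{19}3]$ and use $E_{d,z}$, of height $H=3d\ge15$. Closed bags weigh at most $H$, apart from an error of at most $9.5-z$ caused by the top closed low good. Open pairs are balanced. An open high good with deficit $f\le\frac73$ weighs at most $H-\min\{4+f,d\}$, and it receives at most $\max\{4,2f\}\le\min\{4+f,d\}$. The failed bag, of either kind, weighs less than $H-(d-\frac73)$. Hence $\Delta_{E_{d,z}}<(9.5-z)-(d-\frac73)=z-\frac{43}6<0$.

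\item \emph{$z>7$, and all open high goods are worth at least $13$.} Two low goods exceed $7$, so all low goods are below $8$. In $T$, closed bags weigh at most $12$ and open bags at most $8$, apart from one error below $0.5$. All deficits are at most $2$. Hence $\Delta_T<-2+0.5$.

\item \emph{Neither holds.} Then~\eqref{eq:rule} can have stopped only because $j=e<b$. There are no triples, and an open pair exists, so $u<7.5$. Put $y=19-a_{e+1}>6$. A high--low pair is worth more than $19$, so $y<u$. Moreover $y>\frac{19}3$ or $u>7$, so $y+2u\ge19$. All bags are balanced for the light scale $E_{y,u}$.
\end{enumerate}
Every case contradicts Definition~\ref{def:cert}. All steps take polynomial time.
\end{proof}

\section{Preserving the certificate}\label{sec:exch}

A \emph{configuration} $(S,\cC,Y)$ consists of a rejected bundle $S$, a family $\cC$ of inclusion-minimal accepted bundles, and a set $Y$ of unused goods, all pairwise disjoint. An \emph{exchange} replaces a subfamily of $\cC\cup\{S\}$ by equally many disjoint accepted bundles that contain fewer goods in total. The new bundles may use the goods of that subfamily and of $Y$.

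\begin{theorem}[Exchange or safe removal]\label{thm:safe}
There is a polynomial-time procedure $\Exch(S,\cC,Y)$ that searches for an exchange and has the following property when it finds none. Let $\cD$ be any indexed family of rejected bundles that are disjoint from each other and from the configuration. Let $X$ consist of all goods in $S,\cC,Y$ and $\cD$, and let $k=1+|\cC|+|\cD|$. If $(X,k)$ is certified, then so is $(X\setminus S,k-1)$.
\end{theorem}

The procedure attempts each construction in this section, with fixed tie-breaking and with every cut of $S$ (defined below), and checks whether the result is an exchange. There are polynomially many attempts, and none of them depends on $\cD$. For the rest of the section, assume that all attempts fail and that $(X,k)$ is certified.

Write $\Delta'_h=\Delta_h(X\setminus S,k-1)$. Then
\begin{equation}\label{eq:remove}
\Delta'_h=\Delta_h(X,k)+H-h(S).
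\end{equation}
For a light scale this gives $\Delta'_h\ge H-v(S)>0$. Any other test can fail only if $h(S)>H$.

\subsection{Cuts and comparisons}

Sort $S$ by nonincreasing value. A \emph{cut} divides a proper prefix of this order into two or three nonempty intervals, called \emph{parts}. Put $s_y=\sum_{g\in S}\min\{v(g),y\}$.

\begin{lemma}[Cuts]\label{lem:cuts}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $s_y>2y$, some cut has two parts of value at least $y/2$. If $y=4$ and $s_4>11$, its first part can be given value at least $2.5$.
\item If $s_4>12$, some cut has three parts of value at least $2$, of which the two most valuable have total value above $6$.
\item If $s_4>12$ and $f\le v(S)-11.5$, some cut has three parts of value at least $2$, one of which has value at least $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form the parts greedily. A part with target $a$ is a single good or has value below $2a$. In each case we show that the parts cannot exhaust $S$.

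For (a), a part with target $y/2$ contributes at most $y$ to $s_y$. A part with target $2.5$ contributes less than $5$ to $s_4$.

For (b), three parts with target $2$ contribute at most $12$ to $s_4$. Extend the third part until only the last good is left. That good is worth no more than any part. So the two best parts carry at least $v(S)/2>6$.

For (c), we may assume $2<f<3.5$. If the first good is worth at least $f$, use the cut from (b). Otherwise use the targets $2,2,f$ in this order. If the second good is worth at least $2$, the parts total less than $4f$. If not, they total less than $4+4+(f+2)$. Both bounds are below $11.5+f\le v(S)$.
\end{proof}

Suppose a scale $h^*$ arises from $h$ by deleting from $\Pi$ a set $I\subseteq[4,9.5]$ and its mirror image. Put
\[
\eta=h^*-h,\qquad\theta=H^*-H=2|I|,\qquad z_0=\min I.
\]
The function $\eta$ is nondecreasing and at most $\theta$. It satisfies $\eta(x)\le(x-z_0)_+$ and $\eta(x)+\eta(19-x)=\theta$. Moreover,
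\begin{equation}\label{eq:compare}
\Delta'_h=\Delta'_{h^*}-D,\qquad\text{where}\quad D=\eta(Y)+\sum_{B\in\cC\cup\cD}\bigl(\eta(B)-\theta\bigr).
\end{equation}
Every comparison below has $\theta\ge15-3z_0$. Consequently,
\begin{equation}\label{eq:harmless}
\begin{gathered}
\eta(B)\le\theta\quad\text{if the goods of $B$ with value above $z_0$}\\
\text{form a rejected set, or a pair of value at most $19$.}
\end{gathered}
\end{equation}
For at most two such goods this follows from symmetry. For three it follows from $\eta(B)\le15-3z_0$. In particular, the terms of $\cD$ in~\eqref{eq:compare} are nonpositive.

\subsection{A threshold from matching pairs}

\begin{lemma}[Pair threshold]\label{lem:pairs}
Group the parts of a cut of $S$ into two nonempty \emph{pieces}, with values $e_1$ and $e_2$. There is a number $\sigma$ with $\min\{e_1,e_2\}\le\sigma<7.5$ for which the function
\[
\nu(x)=\mathbf 1[x>\sigma]+\mathbf 1[x\ge15-\sigma]
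\]
has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $Z$ consist of $Y$ and the goods of the $r$ two-good bundles in $\cC$. Each of these bundles has $\nu\ge2$, and $\nu(Z)\le2r+1$.
\item We have $\nu(Y)+\sum_{B\in\cC}\nu(B)\le2|\cC|+1$. Equality, which we call the \emph{odd case}, implies $e_1,e_2\le\sigma$.
\item In a comparison with $I\subseteq[\sigma,\sigma+4]$, we have $D\le|I|$ in the odd case and $D\le0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be $S$ or a member of $\cC$ with at least three goods. In the latter case, take its two most valuable goods as its pieces. Add the two pieces to $Z$ as indivisible items, and let $z_1\ge z_2\ge\cdots$ be the resulting values.

Suppose $z_j+z_{2r+3-j}\ge15$ for all $j\le r+1$. These $r+1$ pairs can replace $B$ and the $r$ two-good bundles, and they contain fewer than $2r+|B|$ goods. This is an exchange.

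So the inequality fails for some $j$. Put $\sigma_B=z_{2r+3-j}<7.5$. At most $2r+2-j$ items exceed $\sigma_B$, and at most $j-1$ items reach $15-\sigma_B$. At this threshold, $Z$ and the pieces therefore have total $\nu$ at most $2r+1$. Every accepted pair has $\nu\ge2$. Hence the lesser piece is worth at most $\sigma_B$.

Let $\sigma=\max_B\sigma_B$. Then (a) holds. A member of $\cC$ that is not a pair has at most one good above $\sigma$, so it has $\nu\le2$. If $\sigma=\sigma_B$ for some $B\in\cC$, then $\nu(Z\cup B)\le2r+1$, and (b) holds strictly. If $\sigma=\sigma_S$, equality in (b) forces $\nu(Z)=2r+1$, so both pieces of $S$ have $\nu=0$.

Finally, $I\subseteq[\sigma,\sigma+4]$ implies $\eta\le|I|\,\nu$. So (c) follows from (b) and~\eqref{eq:harmless}.
\end{proof}

\subsection{\texorpdfstring{The tests for $T$ and $K$}{The tests for T and K}}

If $T(S)>12$, then $S$ has no good of value at least $7.5$, since such a good would give $T(S)<15-3.5$. Likewise, if $K(S)>13$, then $S$ has no good of value at least $6$. In both cases $s_4>12$, so $S$ has a cut with three parts of value at least $2$.

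Call a large good \emph{spare} if it lies in $Y$, or if it is the lesser good of a pair in $\cC$ whose other good is worth at least $13$. A spare good can be \emph{bought} for one part. If it lies in a pair, the part takes its place, and that bundle remains accepted. If it lies in $Y$, the part is discarded. Any construction that replaces $S$ and spends only the three parts, on purchases or as additions to bundles, reduces the number of goods.

\begin{lemma}\label{lem:T}
$\Delta'_T\ge-1$.
\end{lemma}

\begin{proof}
Suppose otherwise. Every spare good is worth less than $11$, since we could otherwise buy it and add the other two parts. Let $w$ be the number of spare goods.

In this proof, a \emph{triple} is a member of $\cC$ that consists of three large goods. By minimality, each of them is worth less than $11$. A \emph{plain pair} is a member of $\cC$ that consists of two large goods of value below $13$.

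We compare $T$ with three light scales, each of which has $\theta\ge20-4z_0$. Four large goods that form a minimal accepted bundle are worth less than $20$. Together with~\eqref{eq:harmless}, this gives
\begin{equation}\label{eq:D}
D\le\eta(\text{spare goods})+\sum_{B\text{ a triple or plain pair}}\bigl(\eta(B)-\theta\bigr).
\end{equation}

\emph{Case 1: the spare goods and the triples number at most one in total.} Take $h^*=E_{6,7.5}$. Then $I=[4,6]$, $\theta=4$, and $\eta\le2$ on $[0,13]$. So $D\le2$, and $\Delta'_T\ge16-v(S)-2>-1$.

\smallskip
Outside Case 1, there is a triple or there are two spare goods. Then no plain pair has both values at least $11$. Otherwise we could complete its two goods separately, with two goods of a triple or with two spare goods, and obtain an exchange.

We now form a set $W$. If $w\ge3$, buy the three most valuable spare goods. If $w\le2$, buy all spare goods and dissolve $2-w$ triples into $W$. Then repeat the following step while possible. Swap the least valuable good of $W$ with a more valuable good, of value below $11$, from a remaining triple or plain pair, provided that this bundle stays accepted. Each swap raises the rank of a member of $W$, so there are $O(m)$ swaps.

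Let $z>4$ be the least value in $W$ at the end. We evaluate the right side of~\eqref{eq:D} on the rearranged goods, using two consequences of termination:
\begin{itemize}
\item if a triple has a good above $z$, its other two goods total less than $15-z$;
\item if a plain pair has a good above $11.5$, its other good is worth at most $z$.
\end{itemize}

\emph{Case 2: $w\ge3$.} The set $W$ is rejected, since it could otherwise replace $S$. So $z<5$. Take $h^*=\Lambda_z$. Then $I=[z,11.5-z]$, $\theta=23-4z$, and $\eta\le\theta/2$ on $[0,11.5]$. Since $15-3z\le\theta/2$, all triples and plain pairs have $\eta\le\theta$. The spare goods that were not bought have $\eta=0$. Hence $D\le\eta(W)<15-3z$, and
\[
\Delta'_T>(35-4z)-v(S)-(15-3z)>5-z>0.
\]

\emph{Case 3: $w\le2$.} Divide $W$ into $3-w$ pairs. We have $3-w$ parts left. If we can complete each pair with one part, we obtain an exchange for $S$ and the dissolved triples. In particular, $z<6.5$.

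Take $h^*=E_{6,6.5}$. Then $I=[4,6]\cup[6.5,7.5]$ and $\theta=6$. The function $\eta$ is at most $2$, $3$ and $4$ up to the values $6.5$, $11.5$ and $13$, respectively. Thus every plain pair has $\eta\le6$. So does every remaining triple: either its goods are all at most $6.5$, or it has $\eta\le3+(15-z-8)$. Therefore $D\le\eta(W)-6(2-w)$, and
\[
-1>\Delta'_T\ge18-v(S)-D\ge12-v(S)+\sum_{B\text{ a pair of }W}\bigl(6-\eta(B)\bigr).
\]
The terms of the sum are nonnegative, and their total is below $v(S)-13<2$. Each pair thus has $\eta(B)>4$ and contains a good above $6.5$. It follows that $v(B)\ge\eta(B)+8.5$, so the deficit of $B$ is at most $(6-\eta(B))+0.5$. Hence at most one deficit exceeds $2$, and that one is below $v(S)-12.5$. Lemma~\ref{lem:cuts}(c) now yields an exchange, a contradiction.
\end{proof}

\begin{lemma}\label{lem:K}
$\Delta'_K\ge-1$.
\end{lemma}

\begin{proof}
Suppose otherwise. Apply Lemma~\ref{lem:pairs} to two pieces of value at least $2$, so that $\sigma\ge2$.

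If $\sigma\le\frac{16}3$, take $h^*=L_{4,z}$ with $z=\max\{\sigma,5\}$. Then $I=[5,6]$ or $I=[\sigma,6]\cup[8.5,\sigma+3.5]$. In both cases $I\subseteq[\sigma,\sigma+4]$ and $|I|=1$. So $\Delta'_K\ge-1$, a contradiction.

Now let $\sigma>\frac{16}3$, and take $h^*=L_{4,16/3}$. Then $\theta=2$. The function $\eta$ vanishes up to $\frac{16}3$. It is at most $\frac23$, $1$ and $\frac43$ up to the values $8.5$, $\frac{61}6$ and $13$, respectively. By~\eqref{eq:remove} and~\eqref{eq:compare},
\begin{equation}\label{eq:KD}
D>16-v(S)>1.
\end{equation}
Call a spare good \emph{useful} if its value exceeds $\frac{16}3$. By Lemma~\ref{lem:pairs}(a), spare goods are worth less than $15-\sigma<\frac{29}3$, so each has $\eta\le1$.

Apart from pairs with a good of value at least $13$, a member of $\cC$ can have $\eta>2$ only if it is of one of the following two kinds. We call such bundles \emph{rich}.
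\begin{itemize}
\item It consists of three goods above $\frac{16}3$, one of which exceeds $8.5$. Mark that good. By minimality, it is below $\frac{29}3$ and the other two are below $6.5$.
\item It consists of two goods in $(8.5,13)$, the greater of which exceeds $\frac{61}6$. Mark the lesser good. By Lemma~\ref{lem:pairs}(a), it is below $\frac{29}3$, and there is at most one such pair.
\end{itemize}
A rich bundle has $\eta\le2+\frac13$. It stays accepted if its marked good is replaced by any good above $\frac{16}3$.

Two rich bundles would give an exchange. Their marked goods form an accepted pair, and their other goods form an accepted bundle even after one good of a triple is dropped. So at most one bundle is rich. Hence $D$ is at most the total $\eta$ of the useful goods, plus $\frac13$ if a rich bundle exists. By~\eqref{eq:KD}, a useful good exists. We find an exchange in each of three cases.

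If there are at least three useful goods, buy three of them to replace $S$.

If there is exactly one, then~\eqref{eq:KD} shows that it exceeds $8.5$ and that a rich bundle exists. Buy it with the least valuable part from Lemma~\ref{lem:cuts}(b), and pair it with the marked good. The other two parts restore the rich bundle.

If there are exactly two, buy both. If a rich bundle exists, swap one of them with the marked good, which leaves a pair with deficit below $2$. If none exists, the deficit of the two goods is at most $15-\frac{32}3-D<v(S)-\frac{35}3$. In either case, Lemma~\ref{lem:cuts} provides a third part that completes the pair.
\end{proof}

\subsection{\texorpdfstring{The tests for $P_y$}{The tests for Py}}

If $P_y(S)>2y$, then $S$ has no good above $19-y$, since such a good would give $P_y(S)<15-(19-2y)$. Hence $s_y=P_y(S)>2y$.

\begin{lemma}\label{lem:Py}
$\Delta'_{P_y}\ge y-7.5$ for $5.5\le y\le7.5$.
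\end{lemma}

\begin{proof}
The scale $P_{7.5}$ is light. If the claim fails, choose a failing $y$ within $\frac14$ of the supremum of all failing values. Lemmas~\ref{lem:cuts}(a) and~\ref{lem:pairs} give a threshold $\sigma\ge y/2$.

If $\sigma>y$, take $h^*=L_{y,\sigma}$. Then $I=[\sigma,\sigma+7.5-y]$, and Lemma~\ref{lem:pairs}(c) gives $\Delta'_{P_y}\ge y-7.5$.

If $\sigma\le y$, put $y'=\min\{7.5,\,y/2+4\}$. Either $y'=7.5$ or $y'>y+\frac14$, so the claim holds at $y'$. Take $h^*=P_{y'}$. Then $I=[y,y']\subseteq[\sigma,\sigma+4]$, so $\Delta'_{P_y}\ge(y'-7.5)-(y'-y)$. Both cases contradict the choice of $y$.
\end{proof}

\begin{lemma}\label{lem:P4}
$\Delta'_{P_4}\ge-2.5$.
\end{lemma}

\begin{proof}
We may assume $s_4>8$. If $s_4\le12$, take as pieces the two parts from Lemma~\ref{lem:cuts}(a), with the first worth at least $2.5$ when $s_4>11$. If $s_4>12$, use Lemma~\ref{lem:cuts}(b) and merge the two best parts. Lemma~\ref{lem:pairs} gives $\sigma\ge2$. Choose $h^*$ from the following table. Its last column bounds both $\Delta_{h^*}(X,k)$ and $\Delta'_{h^*}$ from below, by certification and the preceding lemmas.
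\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Range & $h^*$ & $I$ & Lower bound\\
\midrule
$2\le\sigma\le4$ & $P_y$ with $y=\min\{\sigma+4,7.5\}$ & $[4,y]$ & $|I|-3.5$\\
$4<\sigma\le\frac{16}3$ & $L_{4,\sigma}$ & $[\sigma,\sigma+3.5]$ & $0$\\
$\frac{16}3<\sigma\le6$ & $K$ & $[6,8.5]$ & $-1$\\
$6<\sigma<7.5$ & $T$ & $[7.5,9.5]$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
In every row $I\subseteq[\sigma,\sigma+4]$. Outside the odd case we have $D\le0$, and the claim follows. Assume the odd case.

In the last row, some good has $\nu=1$, by parity. Its value is below $15-\sigma<9$, so it has $\eta<1.5$. This improves the bound $D\le2$ to $D<1.5$, and hence $\Delta'_{P_4}>-2.5$.

In the other rows, both pieces are worth at most $\sigma\le6$. Therefore $s_4\le12$, and every good of $S$ is worth at most $\sigma$. So $h^*(S)=s_4$. By~\eqref{eq:remove} and~\eqref{eq:compare},
\[
\Delta'_{P_4}\ge\Delta_{h^*}(X,k)+(8+2|I|)-s_4-|I|.
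\]
The second row gives at least $-0.5$, and the third gives at least $-2.5$. The first gives at least $4.5+2|I|-s_4$. This is at least $-2.5$, because $|I|\ge2$, and $|I|\ge2.5$ when $s_4>11$.
\end{proof}

Equation~\eqref{eq:remove} and Lemmas~\ref{lem:T}--\ref{lem:P4} cover all tests. This proves Theorem~\ref{thm:safe}.

\section{Allocation at fixed thresholds}\label{sec:engine}

Fix thresholds $t_i\ge f_i$. Agent $i$ accepts a bundle if it is worth at least $t_i$ to her. Call her a \emph{floor agent} if $t_i=f_i$. Floor agents divide with $\Split$, and the other agents use a given partition routine. A bundle is \emph{desired} if some waiting agent accepts it.

An \emph{epoch} starts with all goods free. Agents with threshold zero are assigned the empty bundle, and the others wait. While there are $q\ge1$ waiting agents, we run the following round. It is the round of~\cite{AAM26}, except that exchanges are added and repairs are postponed until the exchanges have finished.

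\begin{enumerate}
\item \emph{Divide.} Some waiting agent forms $q$ disjoint \emph{candidates} from the free goods. If she does not accept them all, the epoch \emph{fails}.
\item \emph{Stabilize.} Repeatedly apply the first operation that is available.
\begin{enumerate}[label=(\alph*)]
\item Delete a good from a candidate if the result is desired.
\item If an assigned agent EFL-envies a desired candidate, replace it by the proper subset from Lemma~\ref{lem:import}(a). Call this a \emph{repair candidate}, and record its recipient.
\item For a waiting floor agent and a candidate $S$ that she rejects, carry out an exchange found by $\Exch(S,\cC,Y)$. Here $\cC$ consists of the candidates she accepts, and $Y$ of the free goods outside all candidates.
\end{enumerate}
\item \emph{Allocate.} If a repair candidate is present, give one such candidate to its recipient and free her old bundle. Otherwise, join each waiting agent to the candidates she accepts, and allocate a matching from Lemma~\ref{lem:import}(b).
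\end{enumerate}

\begin{proposition}[What an epoch guarantees]\label{prop:epoch}
An epoch has polynomially many rounds. Each takes polynomial time, apart from the given partition routine. The epoch ends in one of two ways. Either all agents are assigned, and the partial allocation is EFL and meets every threshold. Or it fails at a divider who is not a floor agent and who rejects every assigned bundle.
\end{proposition}

\begin{proof}
Each operation in Step 2 keeps $q$ disjoint candidates and reduces their total size. So there are at most $m$ operations per round. Every candidate is desired or is a repair candidate. When (a) is unavailable, no proper subset of a candidate is desired. Hence every waiting agent rejects all repair candidates, and the input in (c) is a configuration.

\emph{The allocation invariants.} Assigned agents meet their thresholds and are EFL toward each other, and waiting agents reject all assigned bundles. These properties hold initially. A repair preserves them by Lemma~\ref{lem:import}(a) and the preceding paragraph.

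Consider a matching step. All candidates are desired, so Lemma~\ref{lem:import}(b) applies, and it preserves rejection. No previously assigned agent EFL-envies a candidate, since (b) is unavailable. A newly assigned agent accepts her own bundle. She rejects all old bundles and all proper subsets of the new ones. Thus she EFL-envies none of them.

There are at most $n$ matching steps and $O(nm^4)$ executed repairs. This bounds the number of rounds.

\emph{The certificate invariant.} We claim that, for each waiting floor agent,
\begin{equation}\label{eq:inv}
\Bigl(M\setminus\bigcup\mathcal J,\ n-|\mathcal J|\Bigr)\text{ is certified for every subfamily $\mathcal J$ of the assigned bundles.}
\end{equation}
We need all subfamilies because a repair releases a bundle. Initially the assigned bundles are empty. So~\eqref{eq:inv} follows from Lemma~\ref{lem:floor}, since lowering $k$ only makes the tests easier.

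Suppose that~\eqref{eq:inv} holds at the start of a round. At the end of Step 2, let $\mathcal G$ consist of the assigned bundles and the candidates that the agent rejects. Then $|\mathcal G|+|\cC|=n$. We prove the assertion of~\eqref{eq:inv} for all $\mathcal J\subseteq\mathcal G$, by induction on the number of candidates in $\mathcal J$.

If $\mathcal J$ contains no candidate, the assertion is our assumption. Otherwise choose a candidate $S\in\mathcal J$, and put $\cD=\mathcal G\setminus\mathcal J$. The pair $(X,k)$ in Theorem~\ref{thm:safe} is then the pair that belongs to $\mathcal J\setminus\{S\}$, which is certified by induction. Operation (c) is unavailable, so the theorem certifies the pair that belongs to $\mathcal J$.

If the agent is still waiting after Step 3, all assigned bundles lie in $\mathcal G$. Hence~\eqref{eq:inv} persists. Taking $\mathcal J$ to be all assigned bundles and applying Theorem~\ref{thm:split} shows that a floor agent never fails.
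\end{proof}

\section{The three algorithms}\label{sec:algs}

We use the restart scheme of~\cite{AAM26} with the new floors. Fix $\alpha\in(0,1]$, and compute every $f_i$ by Lemma~\ref{lem:floor}. Maintain a number $b_i$ for each agent, and run an epoch with the thresholds
\[
t_i=\max\{f_i,\ \alpha b_i\}.
\]
If the epoch succeeds, complete the allocation by Lemma~\ref{lem:import}(c). The result is EFL and satisfies
\begin{equation}\label{eq:out}
v_i(A_i)\ge\max\{\tfrac{15}{19}\tau_i,\ \alpha b_i\}\qquad(i\in N).
\end{equation}
If it fails at divider $i$, let $\lambda$ be the least value in her partition, and let $D_1,\ldots,D_k$ be the assigned bundles. Replace $b_i$ by
\[
b_i'=\max\{\lambda,v_i(D_1),\ldots,v_i(D_k)\},
\]
and start a new epoch. By Proposition~\ref{prop:epoch}, every failure satisfies
\begin{equation}\label{eq:drop}
f_i<\alpha b_i\qquad\text{and}\qquad b_i'<\alpha b_i.
\end{equation}

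\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha=1-\varepsilon$, and use $\LGLB$ as the partition routine. Initialize $b_i$ to the least value in agent $i$'s $\LGLB$ partition of $M$ into $n$ bundles. By Lemma~\ref{lem:import}(d), every value of $b_i$ comes with an MXS witness. So $b_i\ge\xi_i$, and~\eqref{eq:out} gives the stated guarantees.

Initially $b_i\le\mu_i\le\tau_i$. By~\eqref{eq:drop}, a $j$th failure of agent $i$ requires
\[
\tfrac{15}{19}\tau_i\le f_i<(1-\varepsilon)^j\tau_i.
\]
This is impossible if $\tau_i=0$. Otherwise it gives $j<\ln(19/15)/\varepsilon<1/(4\varepsilon)$. Hence there are at most $1+n/(4\varepsilon)$ epochs. Each $b_i$ is the value of a bundle, so all numbers have polynomial encoding length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mxs}]
Run the same algorithm with $\alpha=1$. The $b_i$ are nonnegative integers whose initial sum is at most $U$. Every failure lowers this sum, so there are at most $U+1$ epochs.
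\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rmms}]
Take $\alpha=1$ and initialize $b_i=\lfloor v_i(M)/n\rfloor\ge\mu_i\ge\rho_i$. As the partition routine, compute a maximin partition of the free goods. Dynamic programming over the bundle values does this in time $(U+1)^{n-1}\poly(n,m,\ell)$.

Suppose that an update gave $b_i'<\rho_i$. Then all assigned bundles would be worth less than $\rho_i$ to agent $i$. The definition of RMMS would give $\lambda\ge\rho_i$, contradicting $\lambda\le b_i'$. So $b_i\ge\rho_i$ throughout. As before, there are at most $U+1$ epochs, and~\eqref{eq:out} completes the proof.
\end{proof}

\section{Conclusion}

For additive goods and equal entitlements, $\frac{15}{19}$-APS is compatible with EFL and RMMS. With $(1-\varepsilon)$-MXS in place of RMMS, such an allocation can be found in time polynomial in the input length and $1/\varepsilon$. For every $n\ge3$, this answers the question of Akrami, Ashuri and Mehlhorn on factors above $\frac{2n}{3n-1}$.

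We do not claim that $\frac{15}{19}$ is optimal. The constant is dictated by Case 2 of Lemma~\ref{lem:T}, where the height of $\Lambda_z$ falls to the threshold as $z$ approaches $5$. It would be interesting to know whether further tests and exchanges can reach $\frac45$-APS.

\end{document}
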